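# Exact Sample Complexity of Linear Critics for Policy Mirror Descent in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent (PMD) spends all of its samples in the critic. For ergodic average-reward MDPs with mixing time $\tau$ and $d$ features, Arda and Eryilmaz showed that a value critic of accuracy $\varepsilon$ costs $d\tau^3/\varepsilon^2$ transitions up to logarithms, provided the approximation error $\alpha$ is at most $\varepsilon$. We determine how far this can be improved. On one trajectory, the minimax cost has leading order $(d\tau^3\log(2+\alpha/\varepsilon)+\kappa\tau\alpha^2)/\varepsilon^2$, where $\kappa$ measures feature conditioning. The logarithm survives an adaptive generative model up to a $\log\log$ factor, so no critic attains the rate $1/\varepsilon^2$ uniformly in the number of states. The actor, however, needs only advantages. We show that these cost $\Theta(d\tau^2/\varepsilon^2)$ when action values are linear, and $\Theta(d\tau^2\log(\tau/\varepsilon^2)/\varepsilon^2)$ when only advantages are linear. Thus one factor of $\tau$ can be removed from the critic of PMD, and no more.

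## 1 Introduction

Actor–critic methods alternate between evaluating a policy and improving it. Under the average-reward criterion, Arda and Eryilmaz [1] proved that PMD with linear function approximation converges linearly up to the critic's error. Their critic fits the differential action-value function from $\widetilde O(d\tau^3/\varepsilon^2)$ transitions, to leading order. They also prove a lower bound of order $d\tau^3/\varepsilon^2$.

This leaves room for improvement in two places. The first is the truncation of rollouts. With discounting, geometric stopping gives unbiased labels, and regression attains the rate $1/\varepsilon^2$ even for misspecified features [2]. Without discounting, the rollouts of [1] have length of order $\tau\log(\tau/\varepsilon)$, and their bounds do not decide whether such a logarithm must be paid. The second is the target. The lower bound of [1] uses an MDP with one action, where the actor has nothing to decide. It says nothing about the differences between actions, which are all that PMD reads.

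**Contributions.** We settle both questions on a single trajectory, up to universal constants and additive terms that are polylogarithmic in $1/\varepsilon$.

- **Master reduction.** Lemma 3.4 turns a hidden input–output process into hard MDPs for both kinds of critic.
- **Value critics.** The minimax rate contains the factor $\log(2+\alpha/\varepsilon)$ and no other logarithm (Theorems 4.1 and 4.2).
- **Generative models.** Adaptive queries save at most a $\log\log$ factor (Theorem 4.2(ii)). The hard instance mixes quickly because it buries its past in noise, yet it preserves the past in expectation.
- **Advantage critics.** Under the assumptions of [1], the minimax rate is $d\tau^2/\varepsilon^2$ for both oracles. A logarithm returns if only the advantage is linear (Theorems 5.1 and 5.2). The leading term of the PMD guarantee improves by a factor $\tau$ (Corollary 5.3).

## 2 Related work

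The closest work is [1], which improves the $\tau^5$ dependence of Li, Wu and Lan [12]. Tian et al. [18] sharpen the conditioning dependence of average-reward temporal difference learning. A cubic lower bound for estimating optimal tabular action values appears in [21]. For discounted evaluation along one path, Mou et al. [13] and Duan and Wainwright [6] analyze how look-ahead interacts with mixing and misspecification.

Nonparametric rates caused by geometric memory are known elsewhere. The squared-error rate $\log n/n$ is classical for analytic spectral densities [7]. Hu and Wager obtain it as an upper bound for switchback experiments [11], and prove polynomial lower bounds for partially observed off-policy evaluation [10]. Our problem is on-policy and fully observed, and our main construction also withstands repeated queries at a state.

Our estimators are variants of multi-step LSTD [5] and of regression on compatible features [17] with truncated or bootstrapped returns [4, 15]. The lower bounds borrow three devices: hiding latent states behind many labels, as in [8]; masking a signal with wide uniform noise, as in cryptography [3]; and rare points of high leverage, as in [16].

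**Table 1.** Leading terms, multiplied by $\varepsilon^2$. Here $\Lambda=\log(2+\alpha/\varepsilon)$.

| Target | Oracle | Arda–Eryilmaz [1] | This paper |
|---|---|---|---|
| Value | trajectory | $\widetilde O(d\tau^3+\kappa\tau\alpha^2)$, $\Omega(d\tau^3)$ | $\Theta(d\tau^3\Lambda+\kappa\tau\alpha^2)$ |
| Value | generative | $\Omega(d\tau^3)$ | $\Omega(d\tau^3\Lambda/\log(2+\Lambda)+\kappa\tau\alpha^2)$ |
| Advantage, $Q$ linear | either | $\widetilde O(d\tau^3)$ | $\Theta(d\tau^2)$ |
| Advantage, only $A$ linear | trajectory | not covered | $\Theta(d\tau^2\log(\tau/\varepsilon^2))$ |

## 3 Problem setup and preliminaries

Let $(\mathcal S,\mathcal A,P,c)$ be a finite MDP with costs in $[0,1]$.

**Assumption 3.1 (Uniform mixing).** Every stationary policy induces an irreducible aperiodic chain. After $\tau$ steps from any state, its law is within $1/4$ of stationarity in total variation.

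Fix a policy $\pi$ with average cost $\rho$, and let $\nu$ be the stationary law of $x_k=(s_k,a_k)$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and define
$$Q(x)=\sum_{k\ge0}\mathbb E[c(x_k)-\rho\mid x_0=x],\qquad h(s)=\sum_a\pi(a|s)Q(s,a),\qquad A=Q-h .$$
For features $\phi$, set
$$\psi(s,a)=\phi(s,a)-\sum_{a'}\pi(a'|s)\phi(s,a'),\qquad \Sigma=\nu(\phi\phi^\top),\qquad F=\nu(\psi\psi^\top).$$
Throughout, $C$ and $c_0$ denote sufficiently large and small universal constants. The notation $\widetilde O$ hides polylogarithmic factors in the parameters, never in $|\mathcal S|$ or $|\mathcal A|$.

### 3.1 Critics and the actor

The class $\mathcal M_Q(d,\tau,\kappa,\alpha)$, with $\kappa\ge d$, is the setting of [1, Lemma 5.7]. Its instances satisfy Assumption 3.1, have at most $d$ features, and obey
$$\max_x\|\phi(x)\|^2\le\kappa\,\lambda_{\min}(\Sigma),\qquad \|Q-\phi^\top w^\star\|_\nu\le\alpha,\qquad w^\star:=\Sigma^{-1}\nu(\phi Q).$$
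The class $\mathcal M_A(d,\tau,\kappa,\alpha)$ is defined in the same way with $(\psi,F,A)$ in place of $(\phi,\Sigma,Q)$.

A critic knows $\mathcal S,\mathcal A,c,\pi,\phi$ and the class parameters, but not $P$. It obtains $N$ transitions, either along a trajectory of $\pi$ from an arbitrary state or by adaptive queries to a generative model. The budget $N$ depends only on $\varepsilon$ and the class parameters. With probability at least $2/3$, its output $\widehat w$ must satisfy
$$\text{value critic: }\ \|\widehat w-w^\star\|_\Sigma\le\varepsilon,\qquad\qquad\text{advantage critic: }\ \|\psi^\top\widehat w-A\|_\nu\le\varepsilon .$$

PMD sets $\pi^{t+1}_s\in\arg\min_p\{\eta_t\langle\tilde Q^t_s,p\rangle+\mathcal D(p,\pi^t_s)\}$, where $\mathcal D$ is a Bregman divergence and $\pi^0$ is interior. Let $d^t,\nu^t$ be the stationary laws of $\pi^t$, and $d^\star,\nu^\star$ those of an optimal policy $\pi^\star$. Put $\Delta_t=\rho(\pi^t)-\rho(\pi^\star)$.

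**Fact 3.2** ([1, Lemma 3.7 and Appendix D.1]). Let $\bar\chi>1$, and suppose that for all $t\ge0$,
$$\|d^\star/d^t\|_\infty\le\bar\chi,\quad \|\nu^{t+1}/\nu^t\|^2_{\nu^t}\le C_+,\quad \|\nu^\star/\nu^t\|_{\nu^t}^2\le C_\star,\quad \eta_t\ge\tfrac{\bar\chi}{\bar\chi-1}\eta_{t-1}>0 .$$
Let $\Xi=\bar\chi\sqrt{C_+}+\sqrt{C_\star}$, and suppose that $\Psi_0=\Delta_0+\mathbb E_{d^\star}\mathcal D(\pi_s^\star,\pi_s^0)/(\eta_{-1}\bar\chi)$ is finite. Then
$$\Delta_T\le(1-1/\bar\chi)^T\Psi_0+2\Xi\max_{t<T}\|\tilde Q^t-Q^t\|_{\nu^t}.$$

### 3.2 Master reduction for lower bounds

Our hard instances spread the effect of one input over $K$ later outputs, while mixing in constant time.

**Definition 3.3 (Relay).** A relay with parameters $(m,K,\gamma,D)$ assigns to each $\theta\in\{\pm1\}^m$ a finite set $\mathcal U\ni0$ of hidden states, a function $g:\mathcal U\to[-\frac12,\frac12]$, and a kernel $\mathsf R(\cdot|u,z)$ with inputs $z=(i,\sigma)\in[m]\times\{\pm1\}$. Step $k$ draws $u_k\sim\mathsf R(\cdot|u_{k-1},z_{k-1})$ and outputs a sign $y_k$ with mean $g(u_k)$. We require the following.

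**(R1) Mixing.** Any two rows of $\mathsf R$ are within $2/3$ in total variation. Every row gives positive mass to $0$, and every state is reachable from $0$.

**(R2) Response.** If $z_1,z_2,\dots$ are i.i.d. uniform, then
$$v(u,z):=\sum_{k\ge1}\mathbb E[y_k\mid u_0=u,\ z_0=z]=\beta_i\theta_i\sigma+\zeta(u,z),$$
where $\beta_i\in[\gamma/2,\gamma]$ and $|\zeta|\le D\gamma$. For each $z$, the function $\zeta(\cdot,z)$ has mean zero under the stationary law of $u$.

**(R3) Hardness.** For uniform $\theta$, an observer of at most $mK/(5000\gamma^2)$ steps guesses at least $0.45m$ bits of $\theta$ wrongly in expectation.

Observers see inputs and outputs only. A *passive* observer watches consecutive steps from $u_0=0$ under i.i.d. uniform inputs. An *adaptive* observer grows a forest: it creates roots in state $0$ for free, and each step applies a chosen input to a chosen node and creates a child. We call the relay passive or adaptive according to the observer in (R3).

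**Lemma 3.4 (Master reduction).** Let $\tau\ge20$ and $r=\lfloor\sqrt{\tau/5}\rfloor$, and fix a relay. Consider trajectory critics if it is passive and generative-model critics if it is adaptive. Then
$$N\ge 10^{-5}\,mKr^2/\gamma^2\tag{1}$$
is necessary in each of the following cases.

1. $\gamma=80\varepsilon/r^2$, for value critics on $\mathcal M_Q(2m+1,\tau,6m+3,\alpha)$ with $\alpha=40D\varepsilon$, or with $\alpha=0$ if $\zeta\equiv0$.
2. $\gamma=80\varepsilon/r$ and $\zeta\equiv0$, for advantage critics on $\mathcal M_Q(2m+1,\tau,6m+3,0)$.
3. $\gamma=80\varepsilon/r$ and $\zeta$ does not depend on $z$, for advantage critics on $\mathcal M_A(m,\tau,2m,0)$.

**Lemma 3.5 (Two relays).** For all integers $m,K\ge1$ and all $0<\gamma\le1/D$, there exist

1. a passive relay with $D=54^K$ in which $\zeta$ does not depend on $z$;
2. an adaptive relay with $D=(2K)^{12K}$.

In both, $\zeta\equiv0$ when $K=1$.

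The first relay mixes by erasing its memory at random, and compensates by amplifying whatever survives. An adaptive observer could search for the amplified survivors. The second relay avoids amplification altogether. It mixes by adding noise that is independent of $\theta$, and it stays hard even if that noise is revealed.

## 4 Analysis of value critics

### 4.1 Upper bound

We use multi-step LSTD on a subsampled trajectory. After a burn-in of $O(\tau)$ steps, let $b=6\tau$, $\phi_i=\phi(x_{ib})$, $\hat\phi=\frac1n\sum_{i<n}\phi_i$ and $G_i=\sum_{k=ib}^{(i+K)b-1}c(x_k)$. The critic solves
$$\sum_{i<n}\phi_i\phi_i^\top\widehat w=\sum_{i<n}(\phi_i-\hat\phi)\big(G_i+\phi_{i+K}^\top\widehat w\big).\tag{2}$$
Its bias is of order $2^{-K}\alpha$ and its variance grows linearly in $K$. We therefore take $K$ of order $\Lambda=\log(2+\alpha/\varepsilon)$.

**Theorem 4.1 (Value critic upper bound).** For every $\varepsilon>0$, (2) gives a value critic on $\mathcal M_Q(d,\tau,\kappa,\alpha)$ with
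$$N=O\Big(\frac{d\tau^3\Lambda+\kappa\tau\alpha^2}{\varepsilon^2}\Big)+\widetilde O(\kappa\tau).$$

### 4.2 Lower bounds

**Theorem 4.2 (Value critic lower bounds).** Let $d\ge3$, $\tau\ge20$, $\kappa\ge3d$, $0\le\alpha\le\tau$ and $\varepsilon\le c_0\tau$. Every value critic on $\mathcal M_Q(d,\tau,\kappa,\alpha)$ needs

(i) $N=\Omega(d\tau^3\Lambda/\varepsilon^2)$ on a trajectory;

(ii) $N=\Omega\Big(\dfrac{d\tau^3}{\varepsilon^2}\cdot\dfrac{\Lambda}{\log(2+\Lambda)}\Big)$ with a generative model;

(iii) $N=\Omega(\kappa\tau\alpha^2/\varepsilon^2)$ with either oracle, if $\varepsilon\le\alpha/72$.

If $\varepsilon>\alpha/72$, the term in (iii) is $O(\kappa\tau)$. Hence Theorems 4.1 and 4.2 match on a trajectory up to the additive $\widetilde O(\kappa\tau)$.

**Remark 4.3.** Part (ii) applies with $d,\tau,\kappa$ and $\alpha>0$ all fixed, and then forces $N\varepsilon^2\to\infty$. The logarithmic cost of truncation in [1] thus reflects a real difference from discounted evaluation.

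## 5 Analysis of advantage critics

### 5.1 Upper bound

Along a trajectory, the centered features $\psi(x_k)$ are martingale differences. Every transition can therefore start a useful rollout, although consecutive rollouts almost coincide. Given a pilot $w_0$, a matrix $\Gamma\succeq0$ and a horizon $H\ge\tau$, let $\hat\rho=\frac1n\sum_{k<n}c(x_k)$ and
$$Y_k=\frac1\tau\sum_{j=H-\tau+1}^{H}\Big[\sum_{l<j}\big(c(x_{k+l})-\hat\rho\big)+\phi(x_{k+j})^\top w_0\Big],$$
$$\widehat w=\arg\min_w\ \frac1n\sum_{k<n}\big(\psi(x_k)^\top w-Y_k\big)^2+\|w-w_0\|_\Gamma^2 .\tag{3}$$
Averaging over $\tau$ horizons divides the effect of the pilot's error by $\sqrt\tau$. A value critic of accuracy $\sqrt\tau\,\varepsilon$ is thus a good enough pilot.

**Theorem 5.1 (Advantage critic upper bounds).** Let $\varepsilon\le\sqrt\tau$ and $\alpha\le c_0\varepsilon$. On a trajectory, (3) gives an advantage critic with

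(i) $N=O(d\tau^2/\varepsilon^2)+\widetilde O(\kappa\tau^2)$ on $\mathcal M_Q(d,\tau,\kappa,\alpha)$;

(ii) $N=O(d\tau^2\log(2\tau/\varepsilon^2)/\varepsilon^2)+\widetilde O(\kappa\tau)$ on $\mathcal M_A(d,\tau,\kappa,\alpha)$.

### 5.2 Lower bounds

Both leading terms are optimal, even without approximation error.

**Theorem 5.2 (Advantage critic lower bounds).** Let $d\ge3$, $\tau\ge20$, $\kappa\ge3d$ and $\varepsilon\le c_0\sqrt\tau$. Every advantage critic needs

(i) $N=\Omega(d\tau^2/\varepsilon^2)$ on $\mathcal M_Q(d,\tau,\kappa,0)$, even with a generative model;

(ii) $N=\Omega(d\tau^2\log(\tau/\varepsilon^2)/\varepsilon^2)$ on $\mathcal M_A(d,\tau,\kappa,0)$, on a trajectory.

### 5.3 Sample complexity of PMD

**Corollary 5.3.** Let $\varepsilon,\delta\in(0,1)$ with $\varepsilon\ge C\Xi\alpha$. Run PMD with $\tilde Q^t=\phi^\top w_t$, where $w_t$ is a confidence-boosted output of (3). Suppose that the iterates satisfy the hypotheses of Fact 3.2 and give instances in $\mathcal M_Q(d,\tau,\kappa,\alpha)$. Then $\Delta_T\le\varepsilon$ with probability at least $1-\delta$ after $T=\widetilde O(\bar\chi)$ iterations, using one trajectory of length
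$$\widetilde O\Big(\frac{d\tau^2\bar\chi(\bar\chi^2C_++C_\star)}{\varepsilon^2}+\kappa\tau^2\bar\chi\Big).$$

**Remark 5.4.** Compared with [1, Theorem 5.10], the leading term is smaller by a factor $\tau$ and the additive term is larger by the same factor. As there, the mismatch constants are hypotheses on the iterates. Our lower bounds concern the critic, and we do not claim that Corollary 5.3 is optimal for policy optimization.

## 6 Conclusion

We found the leading-order cost of linear critics on one trajectory, up to universal constants. Values cost $\tau^3$ per feature and advantages cost $\tau^2$. In both cases a logarithm appears when the features do not represent $Q$. The $\log\log$ gap for generative models and the optimal additive terms remain open.

# Supplementary Material

**Organization.** Appendix A proves the lower bounds. Appendix B collects mixing estimates, which Appendix C uses to prove the upper bounds.

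## A Proofs of the lower bounds

### A.1 Proof of Lemma 3.4 (Master reduction)

**Step 1: Construction.** Let $p=r^{-2}$, and note that $r\ge2$ and $\tau/20\le r^2\le\tau/5$. The states are
$$(i,W,y,u)\in[m]\times\{-r,\dots,r\}\times\{\pm1\}\times\mathcal U .$$
The actions are $a=\pm1$, the cost is $(1+y)/2$, and $\pi$ is uniform. Write $I=\mathbf 1\{|W|<r\}$.

A transition first sets $W^+=W+I\xi$, where $\xi$ is a random sign with mean $a/2$. With probability $1-p$, the next state is $(i,W^+,y,u)$. Otherwise a *tick* occurs. A tick draws a sign $\sigma$ with mean $W^+/r$ and runs one relay step from $u$ on input $(i,\sigma)$, which gives $(u',y')$. The next state is then $(i',0,y',u')$ with $i'$ uniform.

By (R1), any two transition rows are within $1-p/3$ in total variation. Every policy is therefore within $e^{-p\tau/3}<1/4$ of stationarity after $\tau$ steps. The supports of the rows do not depend on the action, and (R1) makes all states communicate. So Assumption 3.1 holds.

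**Step 2: Stationary law and features.** Under $\pi$, the coordinate $W$ is an autonomous chain with a symmetric stationary law. Let $W$ have this law, let $i$ be uniform, and let $(u,y)$ have the relay's stationary law, all independently. A tick then feeds the relay a uniform input independent of $u$, so this product law is stationary.

Stationarity gives $\mathbb EW^2=(1-p)(\mathbb EW^2+\mathbb EI)$, that is, $\mathbb E(W/r)^2=(1-p)\mathbb EI$. Also $\mathbb E(W/r)^2\ge1-\mathbb EI$. Hence $\mathbb EI\ge1/2$ and $\mathbb E(W/r)^2\ge3/8$. Take
$$\phi=\big(y,\ \sqrt m\,(W/r)\,\mathbf e_i,\ \sqrt m\,aI\,\mathbf e_i\big).$$
Then $\|\phi\|^2\le2m+1$, and $\Sigma$ is diagonal with entries at least $3/8$. Centering keeps only the third block, whose entries in $\Sigma$ are at least $1/2$. In case 3 we use the third block alone.

**Step 3: Poisson equation.** Extend $v(u,i,\sigma)$ and $\zeta(u,i,\sigma)$ affinely to $\sigma\in[-1,1]$, and put $h=\frac{r^2}2\big(y+v(u,i,W/r)\big)$. By its definition, $v(u,z)=\mathbb E[y'+v(u',i',0)]$. Hence
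$$c-\tfrac12+Ph=\frac{r^2}{2}\Big(y+v\Big(u,i,\frac{W+aI/2}{r}\Big)\Big).\tag{4}$$
Averaging (4) over $a$ returns $h$. So $\rho=1/2$, which gives $\mathbb Ey=0$, and then $h$ has stationary mean zero. Thus (4) equals $Q$.

By (R2) and Step 2, the $\zeta$ part of (4) is orthogonal to the last two feature blocks. The second block of $w^\star$ therefore has entries $r^2\beta_i\theta_i/(2\sqrt m)$. The approximation error is at most $r^2\|\zeta\|_\infty/2$, which is at most $40D\varepsilon$ in case 1. If $\zeta$ does not depend on $z$, then $A=r\beta_i\theta_i\,aI/4$ is exactly linear.

Guess $\theta$ from the signs of the second block of $\widehat w$ in case 1, and of the third block in cases 2 and 3. Since $\beta_i\ge\gamma/2$, each wrong sign adds at least $50\varepsilon^2/m$ to the squared error. A successful critic thus makes at most $m/50$ errors.

**Step 4: Hiding the relay.** Take $n_0^2$ labels and a map $\iota$ from the labels onto $\mathcal U$ that gives $n_0$ labels to each $u\neq0$ and the rest to $0$. Replace the coordinate $u$ by a label $\ell$. A tick runs the relay from $\iota(\ell)$ and draws the new label uniformly from $\iota^{-1}(u')$. Steps 1–3 remain valid with $u=\iota(\ell)$, and now only the transition kernel depends on $(\theta,\iota)$. Draw $\theta$, and then $\iota$, uniformly.

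Condition on $\theta$, the history, and the values of $\iota$ at the labels seen so far. The values at unseen labels are then uniformly arranged. At most $2N+1$ labels are ever seen, so:

- an unseen label chosen by the critic, or used as the initial label, has $\iota\ne0$ with probability at most $|\mathcal U|n_0/(n_0^2-2N-1)$;
- a tick returns a seen label with probability at most $(2N+1)/n_0$, and otherwise returns a uniform unseen label.

For $n_0$ large enough, the experiment is therefore within $0.01$ in total variation of an ideal one. In the ideal experiment, chosen unseen labels have hidden state $0$, and ticks return uniform unseen labels.

**Step 5: Simulation.** An adaptive observer simulates the ideal experiment by keeping one node per label. It spends one relay step per tick.

A passive observer simulates a trajectory that starts with $W=0$ and uniform $i$. Under $\pi$, the indices, actions and walks between ticks form i.i.d. segments whose law does not involve $\theta$, and each segment yields a uniform input. The observer draws each segment conditionally on the input it saw, and draws a last unfinished segment unconditionally.

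In both cases the expected number of ticks is $pN$, so more than $20pN$ occur with probability at most $0.05$. We obtain an observer of at most $20pN$ steps whose expected fraction of errors is at most $\frac1{50}+\frac13+0.01+0.05<0.45$. By (R3), $20pN>mK/(5000\gamma^2)$, which gives (1). ∎

### A.2 Proof of Lemma 3.5(1) (Passive relay)

**Construction.** Let $\mathcal U=\{0\}\cup(\{\pm1\}\times[K])$, where $(b,j)$ is a token with sign $b$ and age $j$. On input $(i,\sigma)$, apply one of three operations uniformly at random:

- *erase*: move to $0$;
- *load*: move to $(\theta_i\sigma,1)$;
- *age*: move $(b,j)$ to $(b,j+1)$ if $j<K$, and move every other state to $0$.

Set $g(0)=0$ and $g(b,j)=3^j\gamma b/K$. Then $\eta:=\max|g|=3^K\gamma/K\le1/(18K)$, and (R1) holds.

**Response.** The token from $z_0$ is present at step $k\le K$ with probability $3^{-k}$, so $\beta_i=\gamma$. Later tokens have mean zero. An initial token contributes $\zeta=3^j\gamma b(K-j)/K$. This does not depend on $z$, vanishes for $K=1$, and is odd in $b$. The stationary law is symmetric in $b$, which proves (R2).

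**Hardness.** Fix $\theta$ and $k$, and write $b_l=\theta_{i_l}\sigma_l$. Let $\mathcal G$ be generated by all inputs, the outputs before step $k$, and the operations up to step $k-K$. Given $\mathcal G$, the operations at steps in $(k-K,k]$ have density proportional to $\prod_{k-K<l<k}(1+y_lg(u_l))$ with respect to the uniform law. This density differs from $1$ by at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^K-1\le e^{3K\eta}-1\le6K\eta .$$
Computing the mean of $g(u_k)$ under the uniform law, we get
$$\Big|\,\mathbb E[y_k|\mathcal G]-\frac\gamma K\sum_{j=1}^{\min(K,k)}b_{k-j}\Big|\le6K\eta^2=\frac{6\cdot9^K\gamma^2}{K}\le\frac\gamma K .$$
The $b_l$ are independent fair signs, so $\mathbb E\big[\mathbb E[y_k|\mathcal G]^2\big]\le4\gamma^2/K$. By Jensen's inequality, the same bound holds with the observed past in place of $\mathcal G$.

A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. By the chain rule, $n$ steps have divergence at most $4n\gamma^2/K$ from the law with independent fair outputs. This bounds their mutual information with $\theta$.

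The bits of $\theta$ are independent, and guessing one with error probability $\epsilon_i$ requires information at least $2(\frac12-\epsilon_i)^2$, by the Fano and Pinsker inequalities. The average error is therefore at least $\frac12-\sqrt{2n\gamma^2/(mK)}$, which proves (R3). ∎

### A.3 Proof of Lemma 3.5(2) (Adaptive relay)

We first design a signal that no choice of inputs can make large. We then compute it with a rapidly mixing chain.

**Step 1: A saturating signal.** Split $[m]$ into $J=\min(m,4K)$ buckets whose sizes differ by at most one. A uniform index falls in a given bucket with probability at most $2/J$. Let $q=\lceil\sqrt{4K/J}\rceil$, so that $4K\le Jq^2\le16K$.

Consider an input word whose last position is $k$. Call a position $j$ *live* if $k-j<K$ and the following holds for every $l\in(j,k]$: the signs at those positions in $[l,k]$ whose index is in the bucket of $i_j$ have a sum of absolute value less than $q$. Define
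$$f_i=\sum_{j\text{ live},\ i_j=i}\sigma_j .$$
For every word,
$$\sum_if_i^2\le Jq^2\le16K.\tag{5}$$
Indeed, if $m\ge4K$, then $q=1$ and only the last visit to a bucket can be live. Otherwise the buckets are singletons, and the live occurrences of $i$ form a final segment of its occurrences. Liveness of the earliest one bounds the sum of the others by $q-1$, so $|f_i|\le q$.

Liveness does not depend on the position's own sign. If the fewer than $K$ later inputs are i.i.d. uniform, their suffix sums form a random walk with total variance at most $2K/J$. By Kolmogorov's inequality,
$$\Pr(\text{live})\ge1-2K/(Jq^2)\ge1/2.\tag{6}$$

**Step 2: Construction.** A *cell* is a tuple $(B,j,s_+,s_-)$ with a bucket $B$, an age $j\in[K]$, and integers $0\le s_\pm<j$. There are at most $V=4K^4$ cells. On input $(i,\sigma)$, a cell of age $j<K$ has the successor
$$\big(B,\ j+1,\ (s_++\sigma')_+,\ (s_--\sigma')_+\big),\qquad\sigma'=\sigma\mathbf 1\{i\in B\}.$$
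Starting from $(B,1,0,0)$, the entries $s_+$ and $-s_-$ track the largest and smallest suffix sums of the later signs in $B$, including the empty sum. Call a cell live if $\max(s_+,s_-)<q$.

A hidden state $u$ stores an integer in each cell. Let $\lambda=3V^2$. A step on input $(i,\sigma)$ does the following:

1. It discards the contents of age $K$ and moves all other contents to their successors, adding those that meet.
2. It adds $\theta_i\sigma$ to $(B,1,0,0)$, where $B$ is the bucket of $i$.
3. It adds to each cell of age $j$ an independent uniform integer from $[-\lambda^j,\lambda^j]$.

Let $\mathcal U$ be the set of states reachable from $0$. Let $g(u)$ be $\gamma/K$ times the total content of the live cells.

**Step 3: Mixing.** Contents of age $j$ have absolute value at most $2\lambda^j$. This follows by induction, since operations 1 and 2 place at most $2V\lambda^{j-1}\le\lambda^j$ in such a cell. Hence $\mathcal U$ is finite, $\|u\|_1\le2V\lambda^K\le D/2$, and $|g|\le1/2$.

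The noise can cancel what operations 1 and 2 have placed, so every row gives mass to $0$. Each row is a translate of the noise law. Summing over cells, its distance from that law in total variation is at most
$$V\cdot\frac{2V\lambda^{j-1}}{2\lambda^j}=\frac13 .$$
This proves (R1).

**Step 4: Response.** Given the inputs, the dynamics are affine, and the movement of contents does not depend on $\theta$. Therefore
$$g(u_k)=(\text{linear in }u_0)+(\text{linear in the noise})+\frac\gamma K\sum_i\theta_if_i(z_0,\dots,z_{k-1}),\tag{7}$$
where the coefficients of the first two terms depend only on the inputs.

The noise and the signs $\sigma_1,\sigma_2,\dots$ contribute mean zero. The sign $\sigma_0$ contributes during $K$ steps, so (6) gives $\beta_i\in[\gamma/2,\gamma]$. The remainder $\zeta$ is linear in $u_0$, is at most $\gamma\|u_0\|_1\le D\gamma$ in absolute value, and vanishes for $K=1$. A stationary state has mean zero, because every sign and noise variable in it is symmetric and independent of the cell it has reached. This proves (R2).

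**Step 5: Hardness.** Reveal all noise variables to the observer. Their law does not depend on $\theta$. Roots have state $0$, so by (7) each output has mean equal to a known number plus $\frac\gamma K\sum_i\theta_if_i$, with $f_i$ evaluated on the path from the root.

Under every $\theta$, this mean lies in $[-\frac12,\frac12]$. Two signs with means $x,x'$ in this interval have KL divergence at most $\frac43(x-x')^2$. Let $\theta^{(i)}$ be $\theta$ with bit $i$ flipped. For any adaptive observer of $n$ steps, the chain rule and (5) give
$$\sum_i\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(i)}})\le n\cdot\frac43\cdot\frac{4\gamma^2}{K^2}\cdot16K\le\frac{86n\gamma^2}{K}.$$
By Assouad's argument [20], the average error probability is at least $\frac12$ minus half the average distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^{(i)}}$ in total variation. By the Pinsker and Jensen inequalities, this is at least $\frac12\big(1-\sqrt{43n\gamma^2/(mK)}\big)$, which proves (R3). ∎

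### A.4 Proof of Theorem 4.2 (Value critic lower bounds)

**Parts (i) and (ii).** Take $m=\lfloor(d-1)/2\rfloor$ and $\gamma=80\varepsilon/r^2$. Use the passive relay for (i) and the adaptive relay for (ii), with the largest $K$ such that $D\le\alpha/(1600\varepsilon)$. Then $D\gamma\le\alpha/\tau\le1$ and $40D\varepsilon\le\alpha$. If no such $K$ exists, take $K=1$. Then $\zeta\equiv0$, and $D\gamma\le1$ because $\varepsilon\le c_0\tau$.

This gives $K=\Omega(\Lambda)$ in (i) and $K=\Omega(\Lambda/\log(2+\Lambda))$ in (ii). Lemma 3.4 yields $N=\Omega(dK\tau^3/\varepsilon^2)$.

**Part (iii).** Use one action and the states $(i,\sigma)\in\{0,\dots,d\}\times\{\pm1\}$. With probability $p=2/\tau$ the state is redrawn from $\nu$, and otherwise it stays. Under $\nu$, the sign is fair and independent of the index. The index is $0$ with probability $q$, and otherwise uniform on $[d]$. Assumption 3.1 holds.

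Let $\kappa_0=\kappa/2$, $\beta=\alpha/4$ and $\mathbf u=\mathbf 1/\sqrt d$. Set
$$\phi(0,\sigma)=\sigma\sqrt{\kappa_0}\,\mathbf u,\qquad\phi(i,\sigma)=\sigma\sqrt d\,\mathbf e_i\ \ (i\ge1),\qquad c=\tfrac12+p\beta\sigma\mathbf 1\{i\ge1\}.$$
Then $Q=\beta\sigma\mathbf 1\{i\ge1\}$, so the approximation error is at most $\alpha$. For $q=x/(\kappa_0+x)$ with $x\in[1,2]$,
$$\Sigma=(1-q)\mathrm{Id}+q\kappa_0\mathbf u\mathbf u^\top\succeq\tfrac12\mathrm{Id},\qquad w^\star=\frac{\beta\mathbf u}{1+x}.$$

Compare $x=1$ with $x=1+72\varepsilon/\alpha$. The two targets are at least $3\varepsilon>2\sqrt2\,\varepsilon$ apart, so a critic distinguishes the instances with probability at least $2/3$. By Pinsker's inequality, this needs total divergence at least $2/9$. One query has divergence at most $p(q-q')^2/(q(1-q))=O(\varepsilon^2/(\kappa\tau\alpha^2))$. Finally, a generative model can simulate a trajectory. ∎

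### A.5 Proof of Theorem 5.2 (Advantage critic lower bounds)

Let $\gamma=80\varepsilon/r$, so that (1) reads $N=\Omega(mK\tau^2/\varepsilon^2)$. For (i), use case 2 of Lemma 3.4 with the adaptive relay, $m=\lfloor(d-1)/2\rfloor$ and $K=1$. For (ii), use case 3 with the passive relay, $m=d$ and $K=\lfloor\log_{54}(1/\gamma)\rfloor$. Both choices are admissible because $\varepsilon\le c_0\sqrt\tau$. ∎

## B Mixing estimates

Let $\mathsf P$ be the kernel of $(x_k)$, and let $(\mathcal F_k)$ be its natural filtration. By [1, Lemma 4.5], the law of $x_k$ given $x_0$ is within $2^{-\lfloor(k-1)/\tau\rfloor}\le2^{1-k/\tau}$ of $\nu$ in total variation. Hence $\|Q\|_\infty\le3\tau$ and
$$\|\mathsf P^kf-\nu f\|_\infty\le4\cdot2^{-k/\tau}\|f\|_\infty,\qquad\|\mathsf P^kf-\nu f\|_\nu\le3\cdot2^{-k/(2\tau)}\|f\|_\nu .\tag{8}$$
The second bound follows from the first by the Schur test, since $\mathsf P^k-\nu$ has norm at most $2$ on $L^1(\nu)$.

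A burn-in of $O(\tau)$ steps brings the whole trajectory within $0.01$ of a stationary one, so we assume stationarity from now on. Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Let $b=6\tau$, and let each $V_l$ be a function of $x_{l-H},\dots,x_l$. Summing covariances with (8) gives
$$\operatorname{Var}\sum_{i<n}f(x_{ib})\le3n\|f\|_\nu^2,\qquad\operatorname{Var}\sum_lV_l\le C(H+\tau)\sum_l\mathbb E\|V_l\|^2 .\tag{9}$$

The variables $M_l=c(x_{l-1})-\rho+Q(x_l)-Q(x_{l-1})$ are martingale differences, and
$$\sum_{l<j}(c(x_{k+l})-\rho)=Q(x_k)-Q(x_{k+j})+\sum_{l=1}^jM_{k+l}.\tag{10}$$
By the first bound in (8), the left side has second moment at most $Cj\tau$ given $\mathcal F_k$. Therefore, for $H\ge\tau$,
$$\mathbb E\Big[\sum_{l=1}^HM_{k+l}^2\Bigm|\mathcal F_k\Big]\le CH\tau .\tag{11}$$

**Lemma B.1 (Empirical second moments).** Let $\kappa\ge1$. Let $f,f'$ be $\mathbb R^d$-valued functions with squared norms at most $\kappa$ and second-moment matrices at most $\mathrm{Id}$. Let $b\in\{1,6\tau\}$ and $H\ge0$. If $nb\ge C\kappa(H+\tau)\log^2(2dn/\delta)$, then with probability at least $1-\delta$, the matrix $\frac1n\sum_{i<n}f(x_{ib})f'(x_{ib+H})^\top$ is within $1/32$ of its mean in operator norm.

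*Proof.* Split the indices into residue classes modulo $\lceil(H+\tau\log_2(4n/\delta))/b\rceil$. Each class has $n'\ge C'\kappa\log(2dn/\delta)$ terms, whose joint law is within $n'\delta/(2n)$ of the i.i.d. law. For i.i.d. terms, the matrix Bernstein inequality [19, Theorem 1.6] bounds the probability of a deviation $x$ by $2d\exp(-n'x^2/(2\kappa+4\kappa x/3))$. A union bound over the classes finishes the proof. ∎

## C Proofs of the upper bounds

It suffices to prove error $O(\varepsilon)$ and then rescale $\varepsilon$. By Markov's inequality, a fixed number of variables are all within a constant factor of their $L^2$ bounds with probability $0.99$. We use this without further comment.

### C.1 Proof of Theorem 4.1 (Value critic upper bound)

Choose coordinates with $\Sigma=\mathrm{Id}$, so that $\|\phi\|^2\le\kappa$ and $\|\nu\phi\|\le1$. Take $K=\lceil\log_2(2+\alpha/\varepsilon)\rceil$ and
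$$n=(dK\tau^2+\kappa\alpha^2)/\varepsilon^2+\widetilde O(\kappa).$$
The last term ensures $n\ge K$, $n\ge Cd$, and the hypothesis of Lemma B.1 with $H=Kb$. The critic uses $O(n\tau)$ transitions. In this proof, a subscript $i$ means evaluation at $x_{ib}$.

**Invertibility.** Divided by $n$, system (2) has the matrix
$$\widehat B=\widehat\Sigma-\frac1n\sum_i(\phi_i-\hat\phi)\phi_{i+K}^\top,\qquad\widehat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top .$$
By Lemma B.1 and (9), with probability $0.99$ it is within $1/4$ of $\mathrm{Id}-\operatorname{Cov}(\phi_0,\phi_K)$, and $\widehat\Sigma$ is within $1/32$ of $\mathrm{Id}$. The covariance has norm at most $1/2$ by (8). Hence $\|\widehat B^{-1}\|\le4$.

**Decomposition.** Put $f=Q-\phi^\top w^\star$, $\tilde f=f-\nu f$, $\tilde\phi=\phi-\nu\phi$, and $U_i=\sum_{l=ib+1}^{(i+K)b}M_l$. By (10),
$$\widehat B(\widehat w-w^\star)=\frac1n\sum_i\Big[\tilde\phi_iU_i-\tilde\phi_i\tilde f_{i+K}+\phi_if_i-\hat\phi\,Q_i-(\hat\phi-\nu\phi)(U_i-\tilde f_{i+K})\Big].$$

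**First term.** Group the $M_l$ into blocks of length $b$. By (10), each block sum has absolute value at most $12\tau$. In $\sum_i\tilde\phi_iU_i$, a block sum is multiplied by a predictable sum of at most $K$ consecutive $\tilde\phi_i$, whose second moment is at most $3Kd$ by (9). By orthogonality, the first term has $L^2$ norm $O(\tau\sqrt{dK/n})$.

**Second term.** Let $f^{(j)}=\mathsf P^{jb}\tilde f$, so that $\|f^{(j)}\|_\nu\le2^{-j}\alpha$. Then
$$\tilde f_{i+K}=f^{(K)}_i+\sum_{j<K}\big(f^{(j)}_{i+K-j}-f^{(j+1)}_{i+K-j-1}\big).$$
For fixed $j$, the brackets multiplied by $\tilde\phi_i$ are martingale differences in $i$. Their average has $L^2$ norm $O(2^{-j}\alpha\sqrt{\kappa/n})$. The average of $\tilde\phi_if_i^{(K)}$ has mean of norm at most $2^{-K}\alpha$ and variance $O(\kappa\alpha^2/n)$. The second term is thus $O(2^{-K}\alpha+\alpha\sqrt{\kappa/n})$.

**Remaining terms.** Since $\nu(\phi f)=0$ and $\nu Q=0$, (9) bounds the third and fourth terms by $O(\alpha\sqrt{\kappa/n})$ and $O(\tau/\sqrt n)$. The last term is a product of factors of orders $\sqrt{d/n}$ and $K\tau/\sqrt n$, where we use $\|f\|_\nu\le3\tau$. As $n\ge K$, it is $O(\tau\sqrt{dK/n})$.

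All five terms are therefore $O(\varepsilon)$ with probability at least $0.9$. On the same event, $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$. ∎

### C.2 Proof of Theorem 5.1 (Advantage critic upper bounds)

Assume $\alpha\le\varepsilon$. In this proof, a subscript $k$ means evaluation at $x_k$.

**Parameters.** In part (i), first apply Theorem 4.1 at accuracy $\sqrt\tau\,\varepsilon$, which costs $O(d\tau^2/\varepsilon^2)+\widetilde O(\kappa\tau)$ transitions. Condition on its success, let $w_0$ be its output, and continue after a new burn-in. Set
$$\Gamma=\widehat\Sigma/\tau,\qquad H=\tau,\qquad\kappa'=8\kappa\tau .$$
In part (ii), set
$$w_0=0,\qquad\Gamma=0,\qquad H=\tau\lceil\log_2(2\sqrt\tau/\varepsilon)\rceil,\qquad\kappa'=\kappa .$$

Let $w^\star$ be the best fit in the definition of the class. In both parts,
$$\|w_0-w^\star\|_\Gamma\le2\varepsilon,\qquad\|A-\psi^\top w^\star\|_\nu\le\varepsilon,\qquad\|\psi\|^2_{(F+\Gamma)^{-1}}\le\kappa' .$$
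In part (i), the middle bound holds because centering at each state is an orthogonal projection in $L^2(\nu)$.

Choose coordinates with $F+\Gamma=\mathrm{Id}$, so that $\nu\|\psi\|^2\le d$. Take $n=dH\tau/\varepsilon^2+\widetilde O(\kappa'\tau)$, which is at least $H$. By Lemma B.1, $\widehat F=\frac1n\sum_k\psi_k\psi_k^\top$ is within $1/32$ of $F$ with probability $0.99$.

**Decomposition.** Put $f=Q-\phi^\top w_0$. Let $j$ range over $(H-\tau,H]$, with average value $\bar H$. By (3) and (10),
$$(\widehat F+\Gamma)(\widehat w-w^\star)=\Gamma(w_0-w^\star)+\frac1n\sum_{k<n}\psi_k\Big[(A-\psi^\top w^\star)_k+h(s_k)+\bar H(\rho-\hat\rho)+\frac1\tau\sum_j\sum_{l=1}^jM_{k+l}-\frac1\tau\sum_jf_{k+j}\Big].$$

The term $\Gamma(w_0-w^\star)$ has norm at most $2\varepsilon$. The approximation term is $O(\varepsilon)$ by Cauchy–Schwarz, since $\widehat F\preceq2\,\mathrm{Id}$.

Because $\mathbb E[\psi_k\mid\mathcal F_{k-1},s_k]=0$, the $h$ term has second moment at most $9d\tau^2/n$, and $\frac1n\sum_k\psi_k$ has second moment at most $d/n$. By (9), $\mathbb E(\hat\rho-\rho)^2\le C\tau/n$. So the $\hat\rho$ term is $O(H\sqrt{d\tau}/n)=O(\varepsilon)$. Two terms remain.

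**Martingale term.** Fix $j\le H$, and let $Z_l$ be the sum of the $\psi_k$ with $0\le k<n$ and $1\le l-k\le j$. This vector is $\mathcal F_{l-1}$-measurable, so
$$\mathbb E\Big\|\sum_{k<n}\psi_k\sum_{l=1}^jM_{k+l}\Big\|^2=\mathbb E\Big\|\sum_lM_lZ_l\Big\|^2=\sum_l\mathbb E\big[M_l^2\|Z_l\|^2\big].$$
Split the indices $l$ into at most $3n/H$ intervals of length $H$. On one interval $\mathcal I$, let $S_l$ be the running maximum of $\|Z_l\|^2$, set to zero before $\mathcal I$. Summation by parts gives
$$\sum_{l\in\mathcal I}M_l^2\|Z_l\|^2\le\sum_{l'\in\mathcal I}(S_{l'}-S_{l'-1})\sum_{l\in\mathcal I,\ l\ge l'}M_l^2 .$$
The increments of $S$ are nonnegative and predictable. By (11), the expectation is therefore at most $CH\tau\,\mathbb E\max_{\mathcal I}\|Z_l\|^2$.

On $\mathcal I$, each $Z_l$ is a difference of two values of one martingale with at most $2H$ increments $\psi_k$. Doob's inequality bounds the expected maximum by $CHd$. After summing over intervals and averaging over $j$, the martingale term has second moment $O(dH\tau/n)=O(\varepsilon^2)$.

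**Terminal term.** This term is $-\frac1{n\tau}\sum_lf_lZ'_l$, where $Z_l'$ is the sum of the $\psi_k$ with $0\le k<n$ and $H-\tau<l-k\le H$. At most $2n$ summands are nonzero, and $\mathbb E[Z'_lZ_l'^\top]\preceq\tau\,\mathrm{Id}$. Conditioning on $\mathcal F_{l-H+\tau}$ for the mean, and using (9) for the variance, we get
$$\|\text{mean}\|\le\frac{2\|\mathsf P^{H-\tau}f\|_\nu}{\sqrt\tau},\qquad\text{variance}\le\frac{CH}{n\tau^2}\max_l\mathbb E\big[f_l^2\|Z_l'\|^2\big].$$

In part (ii), $f=Q$. By (8), the mean is $O(\sqrt\tau\,2^{-H/\tau})=O(\varepsilon)$. Since $|Q|\le3\tau$, the variance is $O(dH\tau/n)=O(\varepsilon^2)$.

In part (i), $\|f\|_\nu\le2\sqrt\tau\,\varepsilon$, so the mean is at most $4\varepsilon$. Also $\|w_0\|_\Sigma\le4\tau$, which gives $\|f\|_\infty\le7\sqrt\kappa\,\tau$. The vector $Z_l'$ is a martingale sum of at most $\tau$ increments of squared norm at most $\kappa'$. By [14, Theorem 3.5], $\Pr(\|Z_l'\|^2>2\kappa'\tau x)\le2e^{-x}$. Hence, for a logarithmically large $x$,
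$$\mathbb E\big[f_l^2\|Z'_l\|^2\big]\le2\kappa'\tau x\|f\|_\nu^2+2e^{-x}\kappa'\tau^2\|f\|_\infty^2=\widetilde O(\kappa'\tau^2\varepsilon^2).$$
The variance is $\widetilde O(\kappa'\tau\varepsilon^2/n)$, which is at most $\varepsilon^2$ by the choice of $n$.

**Conclusion.** With probability at least $0.8$, including the pilot stage, $\|\widehat w-w^\star\|_{F+\Gamma}=O(\varepsilon)$. Then
$$\|\psi^\top\widehat w-A\|_\nu\le\|\widehat w-w^\star\|_F+\varepsilon=O(\varepsilon).\qquad∎$$

### C.3 Proof of Corollary 5.3 (Sample complexity of PMD)

Let $T=\lceil\bar\chi\log(2+2\Psi_0/\varepsilon)\rceil$ and $\varepsilon'=c_0\varepsilon/\Xi$.

**Confidence boosting.** At iteration $t$, repeat the critic of Theorem 5.1(i) on $O(\log(2T/\delta))$ consecutive segments. By Appendix C.2, given the past, each run has error $O(\varepsilon')$ in the norm of $G=F+\Sigma/\tau$ with probability at least $0.8$. By Azuma's inequality, a majority of the runs do so with probability at least $1-\delta/(2T)$.

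After a logarithmically longer burn-in, apply Lemma B.1 to $G^{-1/2}\psi$ and $G^{-1/2}\phi/\sqrt\tau$. This estimates $G$ within a factor $2$, with the same confidence, from $\widetilde O(\kappa\tau^2)$ transitions.

Following [9], let $w_t$ be the output around which the smallest ball in the estimated norm contains a majority of the outputs. That ball has radius $O(\varepsilon')$ and contains an accurate output. Hence $\|\psi^\top w_t-A^t\|_{\nu^t}\le\varepsilon/(4\Xi)$ when $c_0$ is small enough.

**Composition.** Adding a function of the state to $\tilde Q^t$ does not change the PMD update. The iterates are therefore also generated by the critic $\psi^\top w_t+h^t$, whose error relative to $Q^t$ is $\psi^\top w_t-A^t$. A union bound over $t<T$ and Fact 3.2 give $\Delta_T\le\varepsilon$ with probability at least $1-\delta$. Each iteration uses $\widetilde O(d\tau^2\Xi^2/\varepsilon^2+\kappa\tau^2)$ transitions, which gives the stated total. ∎
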